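\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\T}{^{\top}}
\newcommand{\SO}{\operatorname{SO}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cA}{\mathcal{A}}

\title{A Short Proof of Uniform Semi-Global Exponential Stability for an MPC-Based Quadrotor Tracking Controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the stability theorem of Yang, Wang and Tayebi for a quadrotor with an input-constrained model predictive outer loop and a hybrid attitude inner loop. Their controller and hypotheses are retained: positive rotor drag, a reference with bounded derivatives and a thrust margin, and their rules for tuning and initializing the controller. We observe that the square root of the optimal cost is globally Lipschitz. The attitude error therefore enters a scalar recursion additively, and summing this recursion twice proves the theorem. No cascade theorem, boundedness criterion or separate stability analysis of the nominal loop is needed. The argument also strengthens the conclusion from uniform semi-global asymptotic stability to uniform semi-global exponential stability.
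\end{abstract}

\section{Introduction}
A quadrotor can only push along one body axis, so its tracking controllers are usually built from two loops. The outer loop selects a thrust vector, and the inner loop turns the vehicle toward it. Model predictive control (MPC) suits the outer loop because it enforces thrust limits explicitly. These limits are also what complicates the analysis: the outer loop is not globally exponentially stable, and it is perturbed for as long as the attitude error persists.

MPC outer loops with almost global tracking guarantees were developed in \cite{andrien,izadi}. Yang, Wang and Tayebi \cite{YWT} combined a new MPC outer loop with the hybrid attitude controller of \cite{WT}, and proved that the resulting cascade is uniformly semi-globally asymptotically stable (USGAS) \cite[Theorem~5]{YWT}. Their proof, the only one we know of, has four stages. The unperturbed sampled loop is shown to be uniformly globally asymptotically stable (UGAS). This is carried over to continuous time through a linear bound on the MPC law. The perturbed solutions are then shown to be bounded, using an expansion of the cost and a criterion for discrete-time cascades (see \cite{NL}). Finally, a cascade theorem from \cite{andrien} is applied.

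Perturbed MPC loops have also been studied directly, for instance in \cite{kim} for neutrally stable plants with small disturbances. The work closest to ours in method is that of Liao-McPherson \emph{et al.} \cite[Lemma~3 and Theorem~3]{liao}. For quadratic costs, they show that the square root of the optimal cost is Lipschitz and use it as an input-to-state Lyapunov function on a sublevel set (see also \cite{zanelli}). We borrow this idea. Their results do not apply as they stand, since the stage cost of \cite{YWT} is not quadratic, the constraints vary with time, and arbitrarily large initial errors must be covered.

In this paper, we show that the Lipschitz property holds for the cost of \cite{YWT}, and we replace all four stages by the single scalar inequality \eqref{eq_key}. Under the hypotheses of \cite{YWT}, it gives exponential convergence from every bounded set of initial errors. The facts about the individual controllers that both proofs need (Lemmas \ref{lem_adm}, \ref{lem_desc} and \ref{lem_in}) are due to \cite{YWT,WT}. They are proved here as well, so that no stability result is taken from the literature.

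\section{Preliminaries}
\subsection{Notations and Definitions}
We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, $\|\cdot\|_\infty$ for the maximum norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|y\|_W^2=y\T Wy$. The standard basis of $\mathbb{R}^3$ is $e_1,e_2,e_3$. The matrix $x^\times$ and the vector $\psi(M)$ are defined by $x^\times y=x\times y$ and $\psi(M)^\times=(M-M\T)/2$, so that $\tr(Mx^\times)=-2\psi(M)\T x$. The rotation by $\theta$ about a unit vector $n$ is $\mathcal{R}(\theta,n)=\exp(\theta n^\times)$. The notation $f_1\asymp f_2$ means $c f_1\le f_2\le Cf_1$ for some constants $c,C>0$.

Hybrid solutions $\chi(t,j)$ are indexed by the time $t\ge t_0$ and the number $j$ of jumps \cite{goebel}, and $|\chi|_{\cA}$ is the distance to a closed set $\cA$. This set is USGAS if, for each $\rho>0$, there is $\varphi\in\mathcal{KL}$ such that
\[
|\chi(t,j)|_{\cA}\le\varphi\big(|\chi(t_0,0)|_{\cA},\,t-t_0+j\big)
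\]
for all $t_0\geq0$ and all solutions with $|\chi(t_0,0)|_{\cA}\le\rho$. It is UGAS if one $\varphi$ serves for all $\rho$.

A saturation of level $\Delta>0$ is a differentiable function $\sigma:\mathbb{R}\to[-\Delta,\Delta]$ with $\sigma(0)=0$ and $0<\sigma'\le1$. Put $\Psi(z)=\int_0^z\sigma(s)\,ds$.

\begin{lem}\label{lem_sat}
Every saturation has the following properties:
\begin{enumerate}
\item $\sigma(z)^2\le z\sigma(z)$ and $\Psi(z)\le z\sigma(z)$;
\item $\sqrt{\Psi}$ is $1$-Lipschitz on $\mathbb{R}$;
\item $\Psi(z)\asymp z^2$ on each sublevel set of $\Psi$.
\end{enumerate}
\end{lem}
\begin{proof}
Item 1 holds because $\sigma$ is increasing and $|\sigma(z)|\le|z|$. Next,
$\sigma(z)^2=2\int_0^z\sigma\sigma'\le2\Psi(z)$, which is a case of Glaeser's inequality \cite{glaeser}. Hence $|(\sqrt\Psi)'|\le1$ away from $0$, and item 2 follows by continuity. For item 3, the sublevel sets are compact, and $\Psi(z)/z^2$ extends to a positive continuous function with value $\sigma'(0)/2$ at $0$.
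\end{proof}

\section{Problem Formulation}
The position $p$, velocity $v$, attitude $R\in\SO(3)$ and body angular velocity $\omega$ of the vehicle obey
\begin{equation}\label{eq_model}
\begin{aligned}
\dot p&=v,& \dot v&=ge_3-TRe_3-Dv,\\
\dot R&=R\omega^\times,& I_b\dot\omega&=-\omega\times I_b\omega+\tau .
\end{aligned}
\end{equation}
Here $g$ is gravity, $D=\diag(d_1,d_2,d_3)\succ0$ is the drag and $I_b=I_b\T\succ0$ is the inertia. The inputs are the torque $\tau$ and the thrust per unit mass $T\in[0,T_{\max}]$. The vehicle is to follow a position $r(t)$ with yaw $\psi_d(t)$.

\begin{assum}\label{as_ref}
The derivatives of $r$ of orders one to four, and of $\psi_d$ of orders one and two, exist and are bounded. For some positive constants $\delta_r,\delta_{rz}$, the vector $a_r=\ddot r+D\dot r$ satisfies $\|a_r\|\le\delta_r<T_{\max}-g$ and $e_3\T a_r\le\delta_{rz}<g$.
\end{assum}

The problem is to estimate the errors $\tilde p=p-r$ and $\tilde v=v-\dot r$, together with the attitude errors and the controller states, under the feedback of \cite{YWT}. The next section recalls that feedback and the properties we need from it.

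\section{Control System Design}
\subsection{Thrust, Desired Attitude and Input Constraints}
Given a virtual input $\mu_d\in\mathbb{R}^3$, set
\begin{equation}\label{eq_T}
\nu=ge_3-a_r-\mu_d,\qquad T=\|\nu\|.
\end{equation}
The desired attitude is $R_d=[\mathbf{x}_d,\mathbf{z}_d\times\mathbf{x}_d,\mathbf{z}_d]$, where $\mathbf{z}_d=\nu/T$ and $\mathbf{x}_d$ is the normalized projection of $\mathbf{x}_b=[\cos\psi_d,\sin\psi_d,0]\T$ onto $\mathbf{z}_d^\perp$. Define $\omega_d$ by $\dot R_d=R_d\omega_d^\times$.

The controller starts at any $t_0\ge0$ and samples at $t_k=t_0+kh$, with $h>0$. Fix $\epsilon_T\in(0,g-\delta_{rz})$ and let
\begin{gather*}
\mathcal{B}(t)=\tfrac1{\sqrt3}\min\{g-e_3\T a_r-\epsilon_T,\ T_{\max}-\|ge_3-a_r\|\},\\
\Delta=\inf_{t\ge0}\mathcal{B}(t),\qquad \Delta_k=\inf_{t_k\le t<t_{k+1}}\mathcal{B}(t).
\end{gather*}
Assumption \ref{as_ref} gives $0<\Delta\le\Delta_k\le T_{\max}$. The virtual input is produced by the filter
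\begin{equation}\label{eq_filter}
\gamma\dot\mu_d=-\mu_d+\alpha\eta,\qquad \gamma\dot\eta=-\eta+\alpha u,
\end{equation}
where $u$ is constant on $[t_k,t_{k+1})$ with $\|u\|_\infty\le\Delta_k$. With $\bar L=(\|D\|\sup\|\ddot r\|+\sup\|r^{(3)}\|)/\sqrt3$ and $\beta=\Delta/(\Delta+\bar Lh)$, the parameters satisfy
\begin{equation}\label{eq_alpha}
\gamma>0,\quad \gamma\bar L<\Delta,\quad 0<\alpha\le\frac{\beta-e^{-h/\gamma}}{1-e^{-h/\gamma}}\le1 .
\end{equation}
The following lemma is used only to identify trajectories of the vehicle with solutions of the cascade in Section \ref{sec_main}.

\begin{lem}\label{lem_adm}
If $\|\mu_d(t_0)\|_\infty,\|\eta(t_0)\|_\infty\le\Delta_0$, then $\epsilon_T\le T\le T_{\max}$ and $R_d$ is well defined for all $t\ge t_0$. Moreover, $\omega_d$ is bounded by $m$ and $m$-Lipschitz, for some $m$ independent of $t_0$ and of the solution.
\end{lem}
\begin{proof}
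See Appendix \ref{apx_adm}.
\end{proof}

\subsection{MPC-Based Feedback for the Outer-Loop Subsystem}
Let $\tilde R=R_d\T R$ and fix an axis $i$. The $i$-th components of $\tilde p,\tilde v,\mu_d,\eta$ form a vector $x\in\mathbb{R}^4$. From now on, $u$ denotes the $i$-th component of the filter input. By \eqref{eq_model}--\eqref{eq_filter},
\begin{equation}\label{eq_axis}
\dot x=A_0x+B_0u+\Lambda w,\qquad w=Te_i\T R_d(I_3-\tilde R)e_3,
\end{equation}
where $B_0=[0,0,0,\alpha/\gamma]\T$, $\Lambda=[0,1,0,0]\T$ and
\[
A_0=\begin{bmatrix}0&1&0&0\\0&-d_i&1&0\\0&0&-1/\gamma&\alpha/\gamma\\0&0&0&-1/\gamma\end{bmatrix}.
\]
The prediction model is $x^+=Ax+Bu$, with $A=e^{A_0h}$ and $B=\int_0^he^{A_0s}B_0\,ds$.

Take any $P$ with $P^{-1}A_0P=\diag(H,0)$, where $H\in\mathbb{R}^{3\times3}$ is Hurwitz. The Jordan basis used in \cite{YWT} is one choice. In the coordinates $(y,z)=P^{-1}x\in\mathbb{R}^3\times\mathbb{R}$, the model reads
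\[
y^+=\hat Ay+\hat Bu,\qquad z^+=z+bu,\qquad \hat A=e^{Hh}.
\]
Here $b\ne0$, because the last row of $P^{-1}$ is a nonzero multiple of the left null vector $[d_i,1,\gamma,\alpha\gamma]$ of $A_0$. Choose $W,Q\succ0$ with $\hat A\T W\hat A-W=-Q$, and a saturation $\sigma$ of level $\Delta$. The stage and terminal costs are
\[
l(x,u)=\|y\|^2+\Psi(z)+u^2,\quad V_f(x)=\Theta(\|y\|_W^2+z^2).
\]
With $\lambda_Q=\lambda_{\min}(Q)$ and $\varepsilon=\lambda_Q/(2\|W\hat A\|^2)$, the weight $\Theta$ satisfies
\begin{equation}\label{eq_Theta}
\begin{gathered}
\Theta\min\{\lambda_Q/2,\ |b|,\ b^2/\Gamma\}\ge1,\\
\Gamma=b^2+\|\hat B\|_W^2+\|\hat B\|^2/\varepsilon+|b| .
\end{gathered}
\end{equation}
For a horizon $N\ge1$ and inputs $\bu=(\bu_0,\dots,\bu_{N-1})$, let $\xi_0=x$ and $\xi_{n+1}=A\xi_n+B\bu_n$. Define
\begin{equation}\label{eq_mpc}
\begin{aligned}
J(x,\bu)&=\textstyle\sum_{n=0}^{N-1}l(\xi_n,\bu_n)+V_f(\xi_N),\\
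V_k(x)&=\min\{J(x,\bu):|\bu_n|\le\Delta_{k+n}\text{ for all }n\}.
\end{aligned}
\end{equation}
The minimum is attained by compactness. The input $u_k$ held on $[t_k,t_{k+1})$ is the first entry of a minimizer at $x_k=x(t_k)$.

\begin{lem}\label{lem_desc}
If $u$ is the first entry of a minimizer for $V_k(x)$, then $V_{k+1}(Ax+Bu)\le V_k(x)-l(x,u)$.
\end{lem}
\begin{proof}
For any state $x$ and input $\bar u$, Young's inequality gives $2y\T\hat A\T W\hat B\bar u\le\frac{\lambda_Q}2\|y\|^2+\|\hat B\|^2\bar u^2/\varepsilon$. Hence
\begin{multline*}
\Theta^{-1}\big(V_f(Ax+B\bar u)-V_f(x)\big)\\
\le-\tfrac{\lambda_Q}{2}\|y\|^2-|b|\bar u^2+2bz\bar u+\Gamma\bar u^2 .
\end{multline*}
Take $\bar u=\bar u(x)=-(b/\Gamma)\sigma(z)$. Then $|\bar u|\le\Delta$ since $|b|\le\Gamma$, and item 1 of Lemma \ref{lem_sat} gives
\[
2bz\bar u+\Gamma\bar u^2=-\tfrac{b^2}{\Gamma}\big(2z\sigma(z)-\sigma(z)^2\big)\le-\tfrac{b^2}{\Gamma}\Psi(z).
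\]
By \eqref{eq_Theta}, $l(x,\bar u)+V_f(Ax+B\bar u)\le V_f(x)$ for every $x$. Now delete the first entry of the minimizer and append $\bar u(\xi_N)$. The new sequence is feasible at step $k+1$, and its cost from $Ax+Bu$ is at most $V_k(x)-l(x,u)$.
\end{proof}

\begin{rem}
The shift of the minimizer is standard \cite{mayne}, and the use of Young's inequality follows \cite{YWT}. The comparison input there is $-\sigma(bz/\Gamma)$. Moving the gain outside $\sigma$ removes the need for the monotonicity conditions that \cite{YWT} imposes on $\sigma'$.
\end{rem}

The next lemma is the source of the simplification.

\begin{lem}\label{lem_lip}
There is $L>0$, independent of $k$ and $t_0$, such that $\sqrt{V_k}$ is $L$-Lipschitz on $\mathbb{R}^4$. In particular, $\sqrt{V_k(x)}\le L\|x\|$.
\end{lem}
\begin{proof}
Write $(y_n,z_n)=P^{-1}\xi_n$. Then $\sqrt{J(x,\bu)}$ is the Euclidean norm of the vector
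\[
\Big(\big(y_n,\sqrt{\Psi(z_n)},\bu_n\big)_{n<N},\ \sqrt\Theta\,W^{1/2}y_N,\ \sqrt\Theta\,z_N\Big).
\]
Since $\xi_n-A^nx$ depends only on $\bu$ and $\sqrt\Psi$ is Lipschitz, this vector is $L$-Lipschitz in $x$, with $L$ independent of $\bu$. So is its norm, and so is the minimum of the norm over the feasible set, which does not depend on $x$. Finally, $V_k(0)=0$.
\end{proof}

\subsection{Hybrid Feedback for the Inner-Loop Subsystem}
The controller of \cite{WT} has a scalar state $\theta$. For a fixed unit vector $u_\theta$, put $R_\theta=\mathcal{R}(\theta,u_\theta)$ and
\begin{gather*}
U(\tilde R,\theta)=\tr\big(A_\theta(I_3-\tilde RR_\theta)\big)+\tfrac12\gamma_\theta\theta^2,\\
\mu_U=U(\tilde R,\theta)-\min_{\theta'\in\Theta_h}U(\tilde R,\theta'),\\
e_R=R_\theta\psi(A_\theta\tilde RR_\theta),\qquad e_\theta=\gamma_\theta\theta+2u_\theta\T R_\theta\T e_R .
\end{gather*}
In \cite{YWT}, the parameters are chosen by the procedure of \cite[Section~VIII]{WT}. We use only the following properties of that choice, the last of which is the gap condition \cite[Assumption~1]{WT}.

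\begin{assum}\label{as_gap}
The matrix $A_\theta$ is symmetric with $\tr(A_\theta)I_3-A_\theta\succ0$, the set $\Theta_h\subset\mathbb{R}$ is finite and nonempty, and $\gamma_\theta,\delta>0$. At every critical point of $U$ other than $(I_3,0)$, one has $\mu_U>\delta$.
\end{assum}

Let $\bar\omega=\tilde R\T\omega_d$ and $\tilde\omega=\omega-\bar\omega$, and fix $k_R,k_\omega,k_\theta>0$. The torque is $\tau=I_b\tilde R\T\dot\omega_d+\bar\omega\times I_b\bar\omega-2k_Re_R-k_\omega\tilde\omega$. The inner loop flows when $\mu_U\le\delta$, according to
\begin{equation}\label{eq_in}
\begin{gathered}
\dot{\tilde R}=\tilde R\tilde\omega^\times,\qquad \dot\theta=-k_\theta e_\theta,\\
I_b\dot{\tilde\omega}=\Sigma\tilde\omega-2k_Re_R-k_\omega\tilde\omega,\\
\dot R_d=R_d\omega_d^\times,\qquad\|\dot\omega_d\|\le m,
\end{gathered}
\end{equation}
where $\Sigma=(I_b(\tilde\omega+\bar\omega))^\times-\bar\omega^\times I_b-I_b\bar\omega^\times$ is skew-symmetric. It jumps when $\mu_U\ge\delta$. A jump resets $\theta$ to a minimizer of $U(\tilde R,\cdot)$ over $\Theta_h$ and changes nothing else.

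The state is $x_{in}=(\tilde R,\theta,\tilde\omega,R_d,\omega_d)$, with $(R_d,\omega_d)$ in a compact set $\mathcal{W}_d$. Its distance to $\cA_{in}=\{\tilde R=I_3,\theta=0,\tilde\omega=0\}$ is given by
$|x_{in}|_{\cA_{in}}^2=\|I_3-\tilde R\|_F^2+\theta^2+\|\tilde\omega\|^2$.

\begin{lem}[{\cite[Proposition~1]{WT}}]\label{lem_in}
Under Assumption \ref{as_gap}, for each $\rho>0$ there are $c_0,\lambda_0,\bar\jmath>0$ such that every solution with $|x_{in}(t_0,0)|_{\cA_{in}}\le\rho$ has at most $\bar\jmath$ jumps and satisfies
\[
|x_{in}(t,j)|_{\cA_{in}}\le c_0e^{-\lambda_0(t-t_0)}|x_{in}(t_0,0)|_{\cA_{in}} .
\]
\end{lem}
\begin{proof}
See Appendix \ref{apx_in}.
\end{proof}

\section{Stability of the Overall Cascaded System}\label{sec_main}
The cascade of \cite[Eq.~(36)]{YWT} has state $\chi=(x_{out},x_{in})$, where $x_{in}$ obeys the hybrid system above. The vector $x_{out}\in\mathbb{R}^{12}$ collects the three axes and does not jump. Each axis obeys \eqref{eq_axis}, with $T$ from \eqref{eq_T} and $u$ from \eqref{eq_mpc}. In this model $(R_d,\omega_d)$ is any motion in $\mathcal{W}_d$ allowed by \eqref{eq_in}, so $x_{out}(t_0)$ is unrestricted. Let $\cA=\{0\}\times\cA_{in}$.

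\begin{thm}\label{thm_main}
Let Assumptions \ref{as_ref} and \ref{as_gap} and the tuning rules \eqref{eq_alpha} and \eqref{eq_Theta} hold. For each $\rho>0$ there are $c,\lambda>0$ such that, for all $t_0\ge0$, every solution of the cascade with $|\chi(t_0,0)|_{\cA}\le\rho$ satisfies
\begin{equation}\label{eq_main}
|\chi(t,j)|_{\cA}\le c\,e^{-\lambda(t-t_0+j)}|\chi(t_0,0)|_{\cA}
\end{equation}
on its domain. In particular, $\cA$ is USGAS, and indeed UGAS, for the cascade.
\end{thm}

\begin{proof}
Put $\zeta=|\chi(t_0,0)|_{\cA}\le\rho$. The constants below may depend on $\rho$, but not on $t_0$ or on the solution.

Since $\alpha\le1$ and $|u|\le T_{\max}$, the filter \eqref{eq_filter} keeps $\|\eta\|_\infty$ and $\|\mu_d\|_\infty$ at most $\max\{\rho,T_{\max}\}$. Thus $T$ is bounded, and by Lemma \ref{lem_in}, $|w(t)|$ is at most a constant times $\zeta e^{-\lambda_0(t-t_0)}$. Fix an axis and let $q_0=e^{-\lambda_0h}$. Variation of constants in \eqref{eq_axis} gives $c_1>0$ such that, for $t\in[t_k,t_{k+1}]$,
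\begin{gather}
\|x_{k+1}-Ax_k-Bu_k\|\le c_1\zeta q_0^k,\label{eq_step}\\
\|x(t)\|\le c_1\big(\|x_k\|+|u_k|+\zeta q_0^k\big).\label{eq_between}
\end{gather}
Let $s_k=\sqrt{V_k(x_k)}$ and $l_k=l(x_k,u_k)$, so that $l_k\le s_k^2\le L^2\|x_k\|^2$. Lemmas \ref{lem_desc} and \ref{lem_lip} and \eqref{eq_step} yield
\begin{equation}\label{eq_key}
s_{k+1}\le\sqrt{s_k^2-l_k}+Lc_1\zeta q_0^k .
\end{equation}
We sum this inequality twice.

First, discard $l_k$. This gives $s_k\le L\rho\,(1+c_1/(1-q_0))$ for all $k$. Hence $l_k$ is uniformly bounded, and item 3 of Lemma \ref{lem_sat} provides $a\in(0,L)$ with
\begin{equation}\label{eq_coer}
s_k^2\ge l_k\ge a^2\big(\|x_k\|^2+u_k^2\big)\ge(a/L)^2s_k^2 .
\end{equation}

Second, choose $q\in(q_0,1)$ with $q^2\ge1-(a/L)^2$. By \eqref{eq_coer}, inequality \eqref{eq_key} gives $s_{k+1}\le qs_k+Lc_1\zeta q_0^k$, and therefore
\[
s_k\le L\Big(1+\frac{c_1}{q-q_0}\Big)\zeta q^k .
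\]
Since $\|x_k\|+|u_k|\le2s_k/a$ by \eqref{eq_coer}, it follows from \eqref{eq_between} that $\|x(t)\|\le c_2\zeta q^{(t-t_0)/h}$ for some $c_2>0$. Adding the three axes and the estimate of Lemma \ref{lem_in}, and using $j\le\bar\jmath$, proves \eqref{eq_main}.

The constants for one radius serve for all smaller radii. We may thus take $c(\rho)$ nondecreasing and $\lambda(\rho)$ nonincreasing, both positive and continuous on $[0,\infty)$. Then $\varphi(s,t)=c(s)se^{-\lambda(s)t}$ is a $\mathcal{KL}$ bound valid for all solutions.
\end{proof}

\begin{rem}
Theorem \ref{thm_main} applies to the vehicle \eqref{eq_model} from any initial $(p,v,R,\omega,\theta)$, provided that the filter is initialized as in Lemma \ref{lem_adm}, which \cite{YWT} also requires. The trajectory then respects the thrust limits and solves the cascade with $\mathcal{W}_d=\SO(3)\times\{\|\omega_d\|\le m\}$. It exists for all $t\ge t_0$, since it can always flow or jump, its errors are bounded, and it jumps finitely often. Also, the proof with $w=0$ recovers the nominal results \cite[Theorems~1--3]{YWT}.
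\end{rem}

\begin{rem}
No single pair $(c,\lambda)$ serves for all $\rho$. When $w=0$, the coordinate $z$ changes by at most $|b|T_{\max}$ per sample, so the time needed to halve it is unbounded as the initial position error grows.
\end{rem}

\section{Conclusions}
For the controller of \cite{YWT}, the attitude error can raise the square root of the optimal cost only by a summable amount. This confines the outer loop to a set on which the stage cost is comparable to a quadratic, and on that set the same recursion is a contraction. Under the original hypotheses, this proves the USGAS theorem of \cite{YWT} and adds an exponential rate on every bounded set of initial errors.

\appendices
\section{Proof of Lemma \ref{lem_adm}}\label{apx_adm}
The argument is condensed from \cite{YWT}. Since $\|\dot a_r\|\le\sqrt3\bar L$, the function $\mathcal{B}$ is $\bar L$-Lipschitz. Thus $\Delta_k\le\Delta_{k+1}+\bar Lh\le\Delta_{k+1}/\beta$. Suppose that $\gamma\dot f=-f+\alpha f_0$, with $|f(t_k)|\le\Delta_k$ and $|f_0|\le\Delta_k$ on $[t_k,t_{k+1})$. Then, for $0\le s\le h$,
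\[
|f(t_k+s)|\le\big(e^{-s/\gamma}+\alpha(1-e^{-s/\gamma})\big)\Delta_k .
\]
By \eqref{eq_alpha}, this is at most $\Delta_k$, and at $s=h$ it is at most $\beta\Delta_k\le\Delta_{k+1}$. Apply this to the components of $\eta$ and then of $\mu_d$, and induct on $k$. We obtain $\|\eta\|,\|\mu_d\|\le\sqrt3\,\mathcal{B}(t)$, whence $e_3\T\nu\ge\epsilon_T$ and $\|\nu\|\le T_{\max}$.

As $\mathbf{x}_b$ is a horizontal unit vector, $(\nu,\mathbf{x}_b)$ stays in a fixed compact set of linearly independent pairs, near which $R_d$ is a smooth function of the pair. By Assumption \ref{as_ref} and \eqref{eq_filter}, $\dot\nu$ and $\dot{\mathbf{x}}_b$ are uniformly bounded and uniformly Lipschitz. The same therefore holds for $\omega_d$.\hfill$\square$

\section{Proof of Lemma \ref{lem_in}}\label{apx_in}
We use the classical energy function with a small cross term; cf.\ \cite{WT}. Write $X=\tilde RR_\theta=\mathcal{R}(\phi,n)$. Then
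\[
\tr(A_\theta(I_3-X))=(1-\cos\phi)\,n\T(\tr(A_\theta)I_3-A_\theta)n,
\]
while $\|I_3-X\|_F^2=4(1-\cos\phi)$ and $\|X-\tilde R\|_F\le\sqrt2|\theta|$. Hence $U\asymp\|I_3-\tilde R\|_F^2+\theta^2$, and
\[
E:=k_RU+\tfrac12\tilde\omega\T I_b\tilde\omega\asymp|x_{in}|_{\cA_{in}}^2 .
\]
From $\dot X=X(R_\theta\T\tilde\omega+\dot\theta u_\theta)^\times$ we get $\dot U=2e_R\T\tilde\omega+e_\theta\dot\theta$, so $(2e_R,e_\theta)$ represents the gradient of $U$. Along \eqref{eq_in},
\[
\dot E=-k_\omega\|\tilde\omega\|^2-k_Rk_\theta e_\theta^2,
\]
and each jump lowers $E$ by at least $k_R\delta$. Let $\bar E$ be the maximum of $E$ over $|x_{in}|_{\cA_{in}}\le\rho$. The solutions stay in the compact set $K=\{E\le\bar E\}$ and jump at most $\bar E/(k_R\delta)$ times.

On the compact set $K\cap\{\mu_U\le\delta\}$ we have $\|e_R\|^2+e_\theta^2\asymp U$. Near $(I_3,0)$ this holds because the quadratic lower bound on $U$ makes that minimum nondegenerate. Elsewhere, both sides are continuous and, by Assumption \ref{as_gap}, positive.

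Let $Y=e_R\T I_b\tilde\omega$. The function $e_R$ is smooth and vanishes at $(I_3,0)$. On $K$, the matrix $\Sigma$ is bounded, and $\|\dot e_R\|$ is at most a constant times $\|\tilde\omega\|+|e_\theta|$. By Young's inequality, there is $C>0$ such that, on $K$, $|Y|\le CE$ and
\begin{align*}
\dot Y&=-2k_R\|e_R\|^2+e_R\T(\Sigma-k_\omega I_3)\tilde\omega+\dot e_R\T I_b\tilde\omega\\
&\le-k_R\|e_R\|^2+C\big(\|\tilde\omega\|^2+e_\theta^2\big).
\end{align*}
For small $\kappa>0$, the function $\tilde E=E+\kappa Y$ therefore satisfies $\tilde E\asymp E$ on $K$ and, along flows,
\[
\dot{\tilde E}\le-\kappa k_R\big(\|e_R\|^2+e_\theta^2+\|\tilde\omega\|^2\big)\le-2\lambda_0\tilde E
\]
for some $\lambda_0>0$. At a jump, the increment of $\tilde E$ is at most $-k_R\delta+2\kappa C\bar E$, which is negative for small $\kappa$. Thus $\tilde E(t,j)\le e^{-2\lambda_0(t-t_0)}\tilde E(t_0,0)$, and the estimate follows.\hfill$\square$

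\end{document}
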